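# HOW STABLE ARE SIMILARITY-WEIGHTED FREQUENCIES?

Claude

*Autonomous unpublished manuscript*

A predictor forms beliefs over three or more states from databases made of $m\ge 3$ types of cases, whose order she ignores. Suppose that her belief given any union of databases is within $\varepsilon$ of a mixture of her beliefs given the parts. We show that her distance from the nearest rule with $\varepsilon=0$ is, in the worst case, of exact order $\min\{1,(m\varepsilon)^{1/3}\}$. With infinitely many case types, arbitrarily small violations of the axiom can therefore coexist with a large departure from every rule that obeys it. Under an additional continuity axiom, the exact order is $\sqrt\varepsilon$, whatever the number of case types. We also characterize the rules with $\varepsilon=0$.

## 1. INTRODUCTION

A LOAN OFFICER ASSIGNS PROBABILITIES to the ways in which a loan may end, using the files of earlier borrowers. An auditor gives her several batches of files, first separately and then together. He finds that her forecast from the pooled batches is always very close to a mixture of her separate forecasts. May he conclude that she is very close to averaging past cases with fixed weights?

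When "very close" is replaced by "equal," the answer is given by Billot, Gilboa, Samet, and Schmeidler (2005), henceforth BGSS. Suppose that the order of cases is irrelevant, that the mixtures have strictly positive coefficients, and that the forecasts do not all lie on a line. Their Theorem 1 states that there are positive similarities $s(c)$ and beliefs $\hat p(c)$ with

$$p(c_1,\dots,c_r)=\frac{\sum_j s(c_j)\hat p(c_j)}{\sum_j s(c_j)}.\tag{1}$$

Reported probabilities are rounded, however, and an axiom that places a point on a segment can be confirmed only up to an error. We determine how far the theorem extends to this situation.

The obstacle can be seen in an officer who ranks the case types by relevance. She adopts the belief suggested by the best case on file, and shades it toward that of the next-ranked type if that type is also on file. Suppose that the suggested beliefs zigzag between two sides of the simplex while drifting slowly along them. Any three consecutive beliefs are then almost collinear, and the officer almost obeys the axiom. Yet with enough types the drift adds up, and she is far from every rule that obeys it exactly.

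With $m$ types, this construction turns an error of $\varepsilon$ in the axiom into an error of order $(m\varepsilon)^{1/3}$ in the conclusion, as long as $m\varepsilon\le1$. Our main result is that no construction does worse, up to an absolute constant. The officer's beliefs jump when a single relevant file is added to a huge database. If such jumps are excluded, the dependence on $m$ disappears and the sharp order is $\sqrt\varepsilon$.

An approximate axiom cannot distinguish a small mixing coefficient from a zero one. We must therefore also identify the rules that satisfy the exact axiom when zero coefficients are allowed. These include rules with zero similarities, which BGSS (footnote 3) leave unaxiomatized.

The closest earlier result is Theorem 2 of Hamze Bajgiran and Owhadi (2021). They allow zero coefficients for functions of sets of cases, without repetitions, and obtain lexicographically ordered weighted averages under a strong richness condition. Our characterization has the same lexicographic form, but concerns databases with repetitions and assumes no richness. Kubiś, Morawiec, and Zürcher (2022) study maps of planar sets that preserve betweenness, and Artstein-Avidan and Slomka (2016) survey related versions of the fundamental theorem of projective geometry. These results all assume exact hypotheses.

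The question whether an approximate solution is near an exact one goes back to Hyers (1941) and, for convexity, to Hyers and Ulam (1952). Chambers and Echenique (2025) raise it for axioms of decision theory. We know of no earlier answer for the axiom of BGSS. The accumulation of imperceptible differences in our example is familiar from Luce (1956).

## 2. MODEL AND RESULTS

The set of states is $\Omega=\{1,\dots,n\}$, with $n\ge3$. The simplex $\Delta(\Omega)$ carries the total variation distance, given by $\|u\|=\frac12\sum_\omega|u_\omega|$, so its diameter is 1. Let $C$ be a nonempty set of cases, understood as types that may recur. A *database* is a nonempty finite sequence of cases, $C^*$ is the set of databases, and $D\circ E$ denotes concatenation.

A *rule* is a function $p:C^*\to\Delta(\Omega)$ that is invariant under reordering of the database. The distance between rules $p$ and $q$ is $\sup_D\|p(D)-q(D)\|$. We consider two axioms.

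**$\varepsilon$-CONCATENATION:** For all $r\ge2$ and $D_1,\dots,D_r\in C^*$, the belief $p(D_1\circ\dots\circ D_r)$ is within $\varepsilon$ of the convex hull of $p(D_1),\dots,p(D_r)$.

**CONTINUITY:** For all $D,E\in C^*$, $p(D^k\circ E)\to p(D)$ as $k\to\infty$, where $D^k$ consists of $k$ copies of $D$.

The first axiom has a behavioral reading. Take a bet whose best and worst payoffs differ by at most 1. If its expected payoff exceeds $\varepsilon$ given each part of a database, then its expected payoff is positive given the whole.

A rule is *exact* if it satisfies 0-Concatenation. By induction, this means that $p(D\circ E)$ always lies on the closed segment $[p(D),p(E)]$. The axiom of BGSS requires in addition that both coefficients be positive.

A rule is *tiered* if there is a complete and transitive ranking of $C$, whose indifference classes we call *tiers*, with two properties.

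- The belief $p(D)$ equals $p(D')$, where $D'$ retains only the cases of $D$ from the highest tier represented in $D$.
- On databases from any one tier, $p$ is either a similarity-weighted average (1), with positive similarities, or an exact rule whose range lies on a line.

Majority voting between two fixed beliefs, with ties broken in favor of the first, is an example of the second kind of tier.

**THEOREM 1:** *Let $C$ be any nonempty set. A rule is exact if and only if it is tiered.*

Thus a case of zero similarity is a case from a lower tier. Our main result measures the distance to this class.

**THEOREM 2:** *There are absolute constants $\kappa,K>0$ such that the following hold for all $n\ge3$, all $\varepsilon>0$, and every finite $C$ with $m\ge3$ elements.*

*(i) Every rule satisfying $\varepsilon$-Concatenation is within $K(m\varepsilon)^{1/3}$ of an exact rule.*

*(ii) There is a rule satisfying $\varepsilon$-Concatenation that differs from each exact rule by at least $\kappa\min\{1,(m\varepsilon)^{1/3}\}$ on some database of length at most three.*

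*If $C$ is infinite, (ii) holds with the lower bound $\kappa$ for every $\varepsilon>0$.*

Here is the rule for (ii). Identify $(x,y)\in[0,1]^2$ with the belief $(\frac x2,\frac y2,1-\frac{x+y}2,0,\dots,0)$. Let $C=\{1,\dots,m\}$ and $0<\theta\le\frac14$. Put $z_i=(0,i\theta/m)$ for odd $i$ and $z_i=(1,i\theta/m)$ for even $i$. If $i$ is the smallest case in $D$, define

$$p(D)=\begin{cases}(1-\theta)z_i+\theta z_{i+1}&\text{if } i+1\text{ occurs in }D,\\ z_i&\text{otherwise.}\end{cases}\tag{2}$$

This rule violates the axiom by at most $2\theta^3/m$. The drift per case contributes a factor $\theta/m$, and two successive shadings contribute $\theta$ each. Its distance from the exact rules is of order $\theta$.

**THEOREM 3:** *There are absolute constants $\kappa,K>0$ such that the following hold for all $n\ge3$, all $0<\varepsilon\le1$, and every $C$ with at least three elements, finite or infinite.*

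*(i) Every rule satisfying $\varepsilon$-Concatenation and Continuity is within $K\sqrt\varepsilon$ of an exact rule. If $C$ is finite and the range of the rule is not contained in the $w$-neighborhood of any line, where $w>0$, then the rule is within $K\varepsilon/w$ of a similarity-weighted average.*

*(ii) Some rule satisfying both axioms is at distance at least $\kappa\sqrt\varepsilon$ from every exact rule.*

### Limitations

Our axiom bounds the error for any number of parts. A bound for two parts alone gives no stability. For instance, assign probability $\frac12+\frac12\sin(\varepsilon\log r)$ to state 1 after any $r$ observations, and the rest to state 2. This rule satisfies the axiom for two parts. It is at distance at least $\frac12$ from every exact rule, because exact rules satisfy $p(D^k)=p(D)$.

If that identity is assumed, the axiom for two parts implies $\varepsilon\lceil\log_2m\rceil$-Concatenation. Indeed, Carathéodory's theorem reduces the number of parts to $m$, and these can be merged along a balanced binary tree. Rule (2) satisfies the identity, so in this variant our bounds match up to a factor of order $(\log m)^{1/3}$.

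Theorem 1 provides no formula within a tier whose beliefs are collinear. We have not tried to optimize the constants.

## APPENDIX: PROOFS

Most of the work goes into the following statement.

**PROPOSITION 4:** *If $|C|=m<\infty$ and $\varepsilon>0$, every rule satisfying $\varepsilon$-Concatenation is within $O((m\varepsilon)^{1/3})$ of a tiered rule.*

Throughout, $O(\cdot)$, "small," and "large" refer to absolute constants. We work in the affine hull of $\Delta(\Omega)$.

Following BGSS, represent a database by the vector $I$ that counts its cases. The axiom gives $\|p(kI)-p(I)\|\le\varepsilon$. Replace $p(I)$ by the value at the smallest integer vector on the ray of $I$. This moves $p$ by at most $\varepsilon$ and yields a rule satisfying $3\varepsilon$-Concatenation. After renaming $3\varepsilon$ as $\varepsilon$, we may assume that $p$ is defined on the nonzero vectors of $\mathbb Q_+^C$, is constant on rays, and satisfies

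$$\operatorname{dist}\big(p(I_1+\dots+I_r),\operatorname{conv}\{p(I_1),\dots,p(I_r)\}\big)\le\varepsilon.\tag{3}$$

Coefficients multiplying such vectors are always rational. Put $\delta=(m\varepsilon)^{1/3}$. We may assume that $\delta$ is small, since otherwise a constant rule will do. Note that $\varepsilon\le\delta^3$.

For nonempty $A\subseteq C$, let $\mathcal I_A=\mathbb Q_+^A\setminus\{0\}$, and identify each case with its unit vector. A vector $I\in\mathcal I_A$ *contains* $c$ if $I(c)>0$. It is *full* if it contains every case of $A$. Define

$$R_A=\operatorname{cl}\{p(I):I\in\mathcal I_A\text{ is full}\},\qquad U_A(c)=\{p(I):I\in\mathcal I_A\text{ contains }c\}.$$

A *coordinate along* a line $L$ is a 1-Lipschitz affine function $x$ that is an isometry on $L$. One exists by the Hahn–Banach theorem, and it satisfies

$$\|z-z'\|\le|x(z)-x(z')|+2\operatorname{dist}(z,L)+2\operatorname{dist}(z',L).\tag{4}$$

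**LEMMA 5:** *For every 1-Lipschitz affine function $f$ there is a nonzero linear form $\ell$ on $\mathbb R^A$ such that, for $I\in\mathcal I_A$, $\ell(I)>0$ implies $f(p(I))\ge-\varepsilon$, and $\ell(I)<0$ implies $f(p(I))\le\varepsilon$.*

We call $\ell$ a *separating form* for $f$.

PROOF: By (3), the sets $\{f\circ p>\varepsilon\}$ and $\{f\circ p<-\varepsilon\}$ have no positive rational combination in common. The same holds for real combinations, because a solvable finite system of rational linear equations and inequalities has a rational solution. Separate the two convex cones. If one is empty, take $\ell=\pm\sum_cI(c)$. *Q.E.D.*

**LEMMA 6:** *If all $p(c)$, $c\in A$, are within $\eta$ of a line $L$, then on $\mathcal I_A$ the rule $p$ is within $O(\eta+\varepsilon)$ of an exact rule with collinear range.*

PROOF: Let $x$ be a coordinate along $L$, and normalize vectors to have sum 1. For each integer $j$, the sets $\{x\circ p>(3j+1)\varepsilon\}$ and $\{x\circ p<(3j-1)\varepsilon\}$ have disjoint convex hulls, as above. Two disjoint convex sets are contained in complementary convex sets (Kakutani (1937)). Let $H_j$ be the one containing the first set. On rational points, $H_{j+1}\subseteq H_j$.

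The function $u(I)=3\varepsilon\max\{j:I\in H_j\}$ is within $4\varepsilon$ of $x\circ p$. Its value at a mixture of two vectors lies between its values at those vectors. Let $a$ and $b$ minimize and maximize $x(p(c))$ over $A$. Truncate $u$ to $[x(p(a)),x(p(b))]$, and let $q(I)$ be the point of $[p(a),p(b)]$ with that coordinate. If the interval is a point, take $q\equiv p(a)$. The rule $q$ is exact, and (3) and (4) give the bound. *Q.E.D.*

In Steps 1 and 2 we fix $A$ and omit it from the notation. Let $d$ be the diameter of $R$, attained at $z_0,z_1$. Let $L$ be a line through these points, with direction space $L_0$. Let $w=\max_{z\in R}\operatorname{dist}(z,L)$, attained at $z_2$. Then $w\le d\le1$.

### Step 1: Thick Ranges

When $w>0$, define the norm $N(v)=\|v\|/d+\operatorname{dist}(v,L_0)/w$.

**CLAIM 1:** *There is a constant $K_0$ such that, if $w\ge K_0\varepsilon$, there are weights $s_c\ge0$, not all zero, with*

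$$N(p(I)-P(I))=O(\varepsilon/w),\qquad\text{where } P(I)=\frac{\sum_cs_cI(c)p(c)}{s(I)},$$

*whenever $s(I)=\sum_cs_cI(c)$ is positive.*

For the rest of Step 1, distances are measured by $N$. Then (3) and Lemma 5 hold with the small number $e=2\varepsilon/w$ in place of $\varepsilon$. The diameter of $R$ is at most 3, and

$$N(\alpha(z_1-z_0)+\beta(z_2-z_0))\ge\max\{|\alpha|,|\beta|\}.$$

Hence there are 1-Lipschitz affine functions $x,y$ that send $z_0,z_1,z_2$ to $(0,0),(1,0),(0,1)$. Every line in the plane misses one of these points by at least $\frac14$ in the maximum norm. Consequently every line misses some point of $R$ by at least $\frac14$.

*Step 1.1: There Are No Large Jumps.* We show that the oscillation of $p$ at each real point $W\in\mathbb R_{++}^A$ is $O(e)$. Let $\psi$ be affine and 1-Lipschitz. Let $\alpha$ and $\alpha+\gamma$ be the lower and upper limits of $\psi\circ p$ at $W$, and suppose that $\gamma/e$ is large.

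Take separating forms $\ell$ for $\psi-\alpha-2e$ and $\ell'$ for $\psi-\alpha-\gamma+2e$. Both vanish at $W$, by the definition of the two limits. No rational point near $W$ has $\ell<0<\ell'$, so the forms are positively proportional. Thus values of $\psi\circ p$ on opposite sides of $H=\ker\ell$ differ by at least $\gamma-6e$.

For $f\in\{x,y,\psi\}$, take a separating form for $f-je$, for each integer $j$ with $je$ between the extremes of $f$ on $R$. Their kernels, together with $H$, cut the open orthant into finitely many cells. On each cell, each coordinate of $\Phi=(x,y,\psi)\circ p$ varies by at most $3e$.

Choose $W'\in H$ in the open orthant and on none of the other hyperplanes. Let $a,b$ be values of $\Phi$ on the two cells adjacent to $W'$. They are at least $\gamma-6e$ apart. Given a full $Z\notin H$, choose $Y$ near $W'$ on the side opposite to $Z$, and a small $t>0$ such that $Y+tZ$ lies in the other adjacent cell. Then $\Phi(Y+tZ)$ is within $e$ of $[\Phi(Y),\Phi(Z)]$. Since this segment has length at most 3, $\Phi(Z)$ is within $O(e/\gamma)$ of the line through $a$ and $b$.

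A full vector in $H$ is a sum of two full vectors outside $H$, so the same bound holds for it. Thus the image of $R$ under $(x,y)$ is within $O(e/\gamma)$ of a line, a contradiction.

It follows that, for full $I,J$, every point of $[p(I),p(J)]$ is within $O(e)$ of $p((1-t)I+tJ)$ for some $t\in(0,1)$. Indeed, these values stay within $e$ of the segment, and pass from one end to the other with oscillation $O(e)$ at each real $t$.

*Step 1.2: Segments.* Let $I,J$ be full, with $N(p(I)-p(J))\ge\frac18$. We show that, after rescaling one of them,

$$p((1-t)I+tJ)=(1-t)p(I)+tp(J)+O(e)\qquad(0\le t\le1).\tag{5}$$

The argument combines intersections of segments, as in BGSS, with a contraction in the manner of Hyers (1941).

Choose a full $G$ with $p(G)$ at distance at least $\frac15$ from the line through $p(I)$ and $p(J)$. The three beliefs form a triangle whose altitudes are bounded below. By Step 1.1, applied twice, we may rescale so that $p(I+J+G)$ is within $O(e)$ of its centroid.

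Let $g(a,b,c)$ be the barycentric coordinates $(u_1,u_2,u_3)$ of a point of the triangle within $e$ of $p(aI+bJ+cG)$. Choose that point on the corresponding face when some coefficients vanish. Write $[a,b,c]=(a,b,c)/(a+b+c)$, and use $\approx$ for equality up to $O(e)$. Projecting the centroid from the vertices gives $g(1,1,0)\approx[1,1,0]$, and likewise on the other two sides.

Let $g(a,b,0)=(a',b',0)$, and consider the identities

$$(a+b,b,b)=(a,b,0)+b(1,0,1)=a(1,0,0)+b(1,1,1),$$
$$(2a,b,a)=(a,b,0)+a(1,0,1)=a(2,0,1)+b(0,1,0).$$

By the first, $g(a+b,b,b)$ is near the segment from $(a',b',0)$ to $[1,0,1]$, and near the line $u_2=u_3$. Along that segment, $u_2-u_3$ falls from $b'\ge0$ to $-\frac12$. Hence $g(a+b,b,b)\approx[a'+b',b',b']$. The third coordinate of this point is at most $\frac13$, so projection from the third vertex gives

$$g(a+b,b,0)\approx[a'+b',b',0].$$

The same relation on another side yields $g(2,0,1)\approx[2,0,1]$. We may therefore repeat the argument with the second identity and the function $u_1-2u_3$, obtaining

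$$g(2a,b,0)\approx[2a',b',0].$$

Let $h(t)$ be the second coordinate of $g(1-t,t,0)$. We have shown that $h(F_i(t))\approx F_i(h(t))$ for $F_1(t)=t/(1+t)$ and $F_2(t)=t/(2-t)$.

Every rational $t'\in[0,\frac12]$ equals $F_1(t)$ with $t\ge\frac12$ or $F_2(t)$ with $t\le\frac12$. In the latter case $h(t)\le\frac12+O(e)$, by (3). The difference quotients of $F_1$ and $F_2$ between $t$ and $h(t)$ are

$$\frac1{(1+t)(1+h(t))}\quad\text{and}\quad\frac2{(2-t)(2-h(t))},$$

so the relevant one is at most $0.95$. Thus $|h(t')-t'|\le0.95\sup_t|h(t)-t|+O(e)$. By symmetry this also holds for $t'\ge\frac12$. Taking the supremum proves (5).

*Step 1.3: Defining the Weights.* Let $\Psi$ consist of the 1-Lipschitz affine functions bounded by 3 in absolute value on $R$. Fix a full $J$ with $x(p(J))\le\frac18$. For $\psi\in\Psi$, put $f_\psi=\frac12(x-\frac12+\psi/24)$ and choose a separating form $\ell_\psi$.

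We have $f_\psi(p(J))\le-\frac18$. By Step 1.1, $\ell_\psi\le0$ near $J$, and hence $\ell_\psi(J)<0$. Normalize the form so that $\ell_\psi(J)=f_\psi(p(J))$. Define the linear forms

$$\Lambda_\psi=48(\ell_\psi-\ell_0),\qquad s=\Lambda_1,$$

where the subscripts 0 and 1 denote constant functions. We claim that every full $I$ satisfies

$$s(I)>0\quad\text{and}\quad\Lambda_\psi(I)/s(I)=\psi(p(I))+O(e)\quad\text{for all }\psi\in\Psi.\tag{6}$$

First suppose that $x(p(I))\ge\frac34$, so that $f_\psi(p(I))\ge\frac1{16}$. Rescale $I$ as in (5). Consider the affine functions

$$t\mapsto\ell_\psi((1-t)J+tI)\quad\text{and}\quad t\mapsto(1-t)f_\psi(p(J))+tf_\psi(p(I)).$$

They agree at 0, and the zero of the second is bounded away from 0 and 1. By (5) and separation, their zeros differ by $O(e)$. Hence $\ell_\psi(I)=f_\psi(p(I))+O(e)$. This gives $\Lambda_\psi(I)=\psi(p(I))+O(e)$ and $s(I)=1+O(e)$, proving (6).

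Now suppose that $x(p(I))<\frac34$. Choose a full $I_0$ with $x(p(I_0))\ge\frac78$, and rescale $I$ so that (5) holds along $I_t=(1-t)I_0+tI$. The first case applies to $I_t$ for $t\le\frac1{50}$. Write $s(I_t)=s(I_0)(1+\gamma t)$. Then the quadratic polynomial

$$\Lambda_\psi(I_t)/s(I_0)-(1+\gamma t)\big[(1-t)\psi(p(I_0))+t\psi(p(I))\big]$$

is $O(e(1+|\gamma|))$ on $[0,\frac1{50}]$, and so are its coefficients. For $\psi=x$, its leading coefficient has absolute value at least $|\gamma|/8$. Hence $\gamma=O(e)$, and evaluation at $t=1$ gives (6).

*Step 1.4: Completion.* By (6), $s\ge0$ and $|\Lambda_\psi|\le4s$ on the closed orthant. Let $I\in\mathcal I_A$ have $s(I)>0$. Taking $V=p(I')$ for a full $I'$ close enough to $I$, we obtain $\psi(V)=\Lambda_\psi(I)/s(I)+O(e)$ for all $\psi\in\Psi$.

Choose full $J_1,J_2$ such that the triangle $V,p(J_1),p(J_2)$ has altitudes bounded below. Scale them so that $s(J_i)/s(I)\in[\frac12,2]$. By (6),

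$$p(I+J_i)-p(J_i)=\theta_i(V-p(J_i))+O(e)\quad\text{for some }\theta_i\in[\tfrac13,\tfrac23].$$

By (3), the left side is also within $e$ of a nonnegative multiple of $p(I)-p(J_i)$, and this multiple cannot be zero. Therefore, for some $\mu_1,\mu_2>0$,

$$p(I)-V=(\mu_i-1)(V-p(J_i))+O(\mu_ie)\qquad(i=1,2).$$

Subtracting gives $|\mu_1-1|+|\mu_2-1|=O((\mu_1+\mu_2)e)$. Hence $p(I)=V+O(e)$, and (6) holds for $I$.

Put $s_c=s(c)$. We now have $\Lambda_\psi(c)=s_c(\psi(p(c))+O(e))$ for each case, including those with $s_c=0$. Summing over the cases and comparing with (6) gives $\psi(p(I))=\psi(P(I))+O(e)$ for all $\psi\in\Psi$. Claim 1 follows by the Hahn–Banach theorem. *Q.E.D.*

### Step 2: Thin Ranges

We return to the original norm.

**CLAIM 2:** *If $w<K_0\varepsilon$, then for some case $c$ the set $U(c)$ has diameter $O(\delta)$ or lies within $O(\varepsilon)$ of a line.*

*Step 2.1: Merging Distant Beliefs.* Let $\sigma=M\varepsilon^{1/3}$, with $M$ a large constant. Suppose that $p(I_1),p(I_2),p(I_3)$ are all at distance at least $\tau$ from a point $o$. We show that some $p(I_i+tI_j)$, with $i\ne j$ and $t>0$, is at distance at least $\tau-\sigma$ from $o$.

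Suppose not. Among three collinear points, two lie weakly on the same side of a point of their line nearest to $o$, and the distance to $o$ is monotone between those two. Hence, if one of our beliefs is within $h$ of a line through the other two, some side of their triangle stays at distance at least $\tau-2h$ from $o$. By (3), all altitudes of the triangle are therefore at least $\sigma/4$. Its barycentric coordinates extend to $(4/\sigma)$-Lipschitz affine functions $u_1,u_2,u_3$.

Each $p(I_i+tI_j)$ is within $\varepsilon$ of a side and at least $\sigma$ from both of its ends. Its coordinates $u_i,u_j$ thus lie in $[\sigma/4,2]$, and its remaining coordinate is $O(\varepsilon/\sigma)$. For $j=2,3$, let $\mu_j\ge\sigma/8$ be the infimum of $u_j/u_1$ over the beliefs $p(I_1+tI_j)$. Choose $G_j=I_1+t_jI_j$ at which this ratio is at most $\frac43\mu_j$.

Apply (3) to the three decompositions

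$$(2I_1+t_2I_2)+t_3I_3=(2I_1+t_3I_3)+t_2I_2=G_2+G_3.$$

At the belief induced by this vector they give, each up to $O(\varepsilon/\sigma^2)$,

$$u_2/\mu_2\ge u_1,\qquad u_3/\mu_3\ge u_1,\qquad u_2/\mu_2+u_3/\mu_3\le\tfrac43u_1.$$

Hence $u_1\le O(\varepsilon/\sigma^2)$. The last decomposition also gives $u_1\ge\sigma/4-4\varepsilon/\sigma$. For large $M$ this is a contradiction.

*Step 2.2: Finding a Probe.* We will repeatedly extrapolate along a segment. Let $x$ be affine and 1-Lipschitz, and let $y$ be the distance to a line. If $z'$ is within $\varepsilon$ of $[z^\circ,z]$ and $|x(z')-x(z^\circ)|\ge2\varepsilon$, then

$$y(z)\le y(z')+\varepsilon+2\,\frac{|x(z)-x(z')|+\varepsilon}{|x(z')-x(z^\circ)|}\,\big(y(z^\circ)+y(z')+\varepsilon\big).\tag{7}$$

To see this, take $z''$ on the segment within $\varepsilon$ of $z'$, write $z=z''+\nu(z''-z^\circ)$, and compute $\nu$ from $x$.

Suppose that we are given a line, a coordinate $x$ along it, and a number $\rho\ge2\varepsilon$ with $|x|\le\rho$ on $R$. Let $o$ be the point of the line where $x=0$, and let $y$ be the distance to the line. Call a belief *aligned* if

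$$y=O\big(\varepsilon(1+|x|/\rho)\big).$$

The implicit constant will be enlarged at most twice. A *probe* is a vector $G$ such that $x(p(G))\ge3\rho$, the belief $p(G)$ is aligned, and for every $I$ some $p(G+tI)$ with $t>0$ is aligned. We show that either Claim 2 holds or there is a probe for some choice of these data.

*Case $d\ge12\varepsilon$.* Use the line $L$, let $o$ be the midpoint of $z_0$ and $z_1$, and put $\rho=d$. Let $\ell$ be a separating form for $x$. If $\ell(I)>0$, choose a full $F$ with $x(p(F))\le-d/3$, scaled so that $\ell(I+F)>0$. Then $p(I+F)\in R$ has $x\ge-\varepsilon$. Applying (7) with $z^\circ=p(F)$ and $z'=p(I+F)$ shows that $p(I)$ is aligned. The same holds if $\ell(I)<0$.

If some $G\notin\ker\ell$ has $|x(p(G))|\ge3\rho$, it is a probe, after reversing $x$ if necessary. Otherwise $y(p(I))=O(\varepsilon)$ for all $I\notin\ker\ell$. Choose $c$ with $\ell(c)\ne0$. Every $I$ containing $c$ is the average of two vectors $I\pm tc$ in $\mathcal I_A\setminus\ker\ell$, so $U(c)$ is within $O(\varepsilon)$ of $L$.

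*Case $d<12\varepsilon$.* Fix $o\in R$ and put $\tau=\delta+\sigma\lceil\log_2m\rceil$, which is $O(\delta)$. If some $U(c)$ is within $\tau$ of $o$, we are done. Otherwise there is a family of at most $m$ vectors whose sum is full and whose beliefs are at least $\tau$ from $o$.

By Step 2.1, we can merge disjoint pairs in this family until at most two vectors are left unpaired. Such a round keeps the sum full, loses at most $\sigma$ in distance, and at least halves the excess of the family's size over two. After at most $\lceil\log_2m\rceil$ rounds, at most two vectors remain, with beliefs at least $\delta$ from $o$. A single vector would be full, which is impossible because $d<\delta$. Call the two vectors $F$ and $G$.

Use the line through $o$ and $p(F)$, with $x(o)=0$ and $x(p(F))\le-\delta$, and put $\rho=\delta/6$. If $G'$ contains every case in $G$, then $p(F+G')$ is within $12\varepsilon$ of $o$. By (7), $p(G')$ is aligned, and by (3), $x(p(G'))\ge-13\varepsilon$. Since $\|p(G)-o\|\ge\delta$, inequality (4) gives $x(p(G))\ge\delta/2$. Thus $G$ is a probe.

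*Step 2.3: Completion.* Let $G$ be a probe. There is a case $a$ with $x\le2\rho$ on $U(a)$. Otherwise, adding one violating vector for each case would give a full vector with $x\circ p>\rho$.

Let $I$ contain $a$. Apply (7) with $z=p(I)$, $z^\circ=p(G)$, and an aligned $z'=p(G+tI)$. Since $x(z^\circ)\ge3\rho$ and $x(z)-\varepsilon\le x(z')\le2\rho$, we have

$$y(z^\circ)+y(z')+\varepsilon=O(\varepsilon/\rho)\,|x(z')-x(z^\circ)|,\qquad|x(z')|\le|x(z)|+2\rho.$$

Hence all of $U(a)$ is aligned. If $x\ge-3\rho$ on $U(a)$, Claim 2 follows. Otherwise some vector containing $a$ is a probe for $-x$. The same argument then gives a case $b$ such that $U(b)$ is aligned and $x\ge-2\rho$ on it.

Let $X>3\rho$ be the supremum of $|x|$ on $U(a)\cup U(b)$. By symmetry, assume that some $J$ containing $b$ has $x(p(J))\ge\max\{3\rho,X/2\}$. Let $L'$ be the line through $o$ and $p(J)$.

For $I$ containing $a$, the belief $p(I+J)$ lies in $U(a)\cap U(b)$, so it has $|x|\le2\rho$ and $y=O(\varepsilon)$. Since $p(J)$ is aligned, the point of $L'$ with the same value of $x$ also has $y=O(\varepsilon)$. By (4), $p(I+J)$ is within $O(\varepsilon)$ of $L'$. Now apply (7) to the distance from $L'$, with $z^\circ=p(J)$ and $z'=p(I+J)$. The fraction in (7) is bounded, so $p(I)$ is within $O(\varepsilon)$ of $L'$. This proves Claim 2 with $c=a$. *Q.E.D.*

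### Step 3: Constructing the Tiers

*Step 3.1: Heads.* Fix large constants $K_1$ and then $K_2$. A *weighted head* of $A$ is a nonempty $T\subseteq A$ for which some similarity-weighted average $P$ on $T$ satisfies

$$\|p(I)-P(I|_T)\|\le K_1\delta\quad\text{for all }I\in\mathcal I_A\text{ with }I|_T\ne0.$$

Each $P(I|_T)$ is a limit of values of $P$ at restrictions of full vectors. Hence these beliefs $p(I)$ are within $2K_1\delta$ of $R_A$.

A *linear head* of $A$ is a singleton $\{c\}$, together with a line $L$, such that:

(a) $U_A(c)$ is within $K_1\varepsilon/\delta$ of $L$;

(b) $\|p(I+Z)-p(I)\|\le2\delta$ whenever $I,Z\in\mathcal I_A$, $I$ contains $c$, and $\operatorname{dist}(p(Z),L)>K_2\varepsilon/\delta$.

**CLAIM 3:** *Every nonempty $A\subseteq C$ has a weighted head or a linear head.*

PROOF: If $w\ge K_0\varepsilon/\delta$, Claim 1 gives the weighted head $\{c:s_c>0\}$. If Claim 2 gives a set $U_A(c)$ of diameter $O(\delta)$, then $\{c\}$ is a weighted head. Two possibilities remain. In each we find $c$ and $L$ satisfying (a) such that, for $I,Z$ as in (b),

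$$\operatorname{dist}(p(I+Z)-p(I),L_0)=O(\varepsilon),\tag{8}$$

where $L_0$ is the direction space of $L$.

If $U_A(c)$ is within $O(\varepsilon)$ of a line, both statements are immediate. If $K_0\varepsilon\le w<K_0\varepsilon/\delta$, take the line and weights of Claim 1 and any $c$ with $s_c>0$. A vector of positive weight has $\operatorname{dist}(p(I)-P(I),L_0)=O(\varepsilon)$. Approximating it by full vectors shows that its belief is within $w+O(\varepsilon)$ of $L$. This gives (a), and it forces $s(Z)=0$. Then $P(I+Z)=P(I)$, and (8) follows.

Finally, by (3), $p(I+Z)-p(I)$ is within $\varepsilon$ of $\lambda(p(Z)-p(I))$ for some $\lambda\in[0,1]$. By (8), $\lambda(K_2-K_1)\varepsilon/\delta=O(\varepsilon)$. For large $K_2$ this yields $\lambda\le\delta$, and hence (b). *Q.E.D.*

*Step 3.2: Linking Heads.* Starting from $A_1=A$, let $T_i$ be a head of $A_i$, weighted if possible, and put $A_{i+1}=A_i\setminus T_i$. If $T_i$ is linear, denote its case and line by $c_i$ and $L_i$.

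Let $h\ge2$ and $A_h\ne\emptyset$. Call stage $h$ *linked* if there are $I\in\mathcal I_{A\setminus A_h}$ and $J\in\mathcal I_{A_h}$ with

$$\|p(I+J)-p(I)\|>(2K_1+6)\delta.$$

**CLAIM 4:** *If stage $h$ is linked, there is a linear head $T_i$, $i<h$, with the following property. If $T_h$ is weighted, all $p(c)$, $c\in T_h$, are within $O(\delta)$ of $L_i$. If $T_h$ is linear, then*

$$\operatorname{dist}(z,L_i)\le\operatorname{dist}(z,L_h)+O(\varepsilon/\delta^2)\quad\text{for all }z\in\Delta(\Omega).\tag{9}$$

PROOF: Let $I,J$ witness the link, and let $T_i$ be the first head that $I$ meets. If it were weighted, $p(I)$ and $p(I+J)$ would differ by at most $2K_1\delta$. Thus it is linear.

Let $\mathcal Z$ be the set of $Z\in\mathcal I_{A_h}$ with $\operatorname{dist}(p(Z),L_i)>K_2\varepsilon/\delta$. If $I'\in\mathcal I_{A_i}$ contains $c_i$ and $Z_1,\dots,Z_r\in\mathcal Z$, then $I'+\sum_jZ_j$ is the average of the vectors $I'+rZ_j$. By (b) and (3), its belief is within $3\delta$ of $p(I')$.

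If $\mathcal Z$ spanned $\mathbb R^{A_h}$, we could write $J+Z'=Z''$, where $Z'$ and $Z''$ are possibly empty sums of elements of $\mathcal Z$. Both $p(I)$ and $p(I+J)$ would then be within $3\delta$ of $p(I+Z'')$, contradicting the link.

Hence a nonzero linear form $\ell$ vanishes on $\mathcal Z$. Choose $c\in A_h$ with $\ell(c)\ne0$. As in Step 2.2, every vector containing $c$ is an average of two vectors outside $\ker\ell$. Therefore $U_{A_h}(c)$, and with it $R_{A_h}$, is within $O(\varepsilon/\delta)$ of $L_i$. This proves the assertion for weighted $T_h$.

If $T_h$ is linear, then $A_h$ has no weighted head. Fix $o\in R_{A_h}$, which is within $O(\varepsilon/\delta)$ of both $L_i$ and $L_h$. Since neither $\{c\}$ nor $\{c_h\}$ is a weighted head, there are $G,G'\in\mathcal I_{A_h}$, containing $c$ and $c_h$ respectively, whose beliefs are at least $\delta$ from $o$. With $v,v'$ unit directions of $L_i,L_h$,

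$$p(G)=o+\alpha v+O(\varepsilon/\delta),\qquad p(G')=o+\alpha'v'+O(\varepsilon/\delta),\qquad|\alpha|,|\alpha'|\ge\delta/2.$$

The belief $p(G+G')$ is within $O(\varepsilon/\delta)$ of both lines. By (3), some vector $\lambda\alpha v+(1-\lambda)\alpha'v'$ with $\lambda\in[0,1]$ is therefore within $O(\varepsilon/\delta)$ of both $\mathbb Rv$ and $\mathbb Rv'$. One of $\lambda$ and $1-\lambda$ is at least $\frac12$, so $\|v\pm v'\|=O(\varepsilon/\delta^2)$ for one choice of sign. Since both lines pass within $O(\varepsilon/\delta)$ of $o$ and the simplex has diameter 1, (9) follows. *Q.E.D.*

*Step 3.3: Completion.* If $T_1$ is weighted, take it as the top tier of $A$. Otherwise, let $h\ge2$ be the first stage that is not linked or has $A_h=\emptyset$, and put $T=A\setminus A_h$.

Each linear head before stage $h$ is joined to $T_1$ by at most $m$ applications of (9). Their total cost is

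$$O(m\varepsilon/\delta^2)=O(\delta).$$

By Claim 4 and (a), all $p(c)$ with $c\in T$ are thus within $O(\delta)$ of $L_1$. Lemma 6 gives an exact collinear rule $q$ on $T$ within $O(\delta)$ of $p$. By the choice of $h$,

$$\|p(I)-q(I|_T)\|=O(\delta)\quad\text{for all }I\in\mathcal I_A\text{ with }I|_T\ne0.$$

Take $T$ as the top tier of $A$.

Begin with $A=C$, remove its top tier, and repeat. The approximation of a database involves only the first tier that it meets, so errors do not add up across tiers. This proves Proposition 4. *Q.E.D.*

### Proofs of the Theorems

PROOF OF THEOREM 1: A tiered rule is exact. If $D$ and $E$ have the same highest tier, this follows from exactness within the tier. Otherwise $p(D\circ E)$ equals $p(D)$ or $p(E)$.

Conversely, let $p$ be exact, and first let $C$ be finite. By Proposition 4, $p$ is a uniform limit of tiered rules $q^k$. Passing to a subsequence, we may assume that they share their ranking and the kind of each tier. Then $p(D)$ depends only on the highest tier in $D$, and collinear tiers remain collinear in the limit.

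Consider a tier on which $p$ is not collinear, and let $s^k$ be the similarities of $q^k$ on it. If $p(c)\ne p(c')$, the ratio $s^k(c)/s^k(c')$ is bounded. Otherwise $p(c+tc')=p(c)$ for all $t$, whereas $q^k(c+tc')\to q^k(c')$ as $t\to\infty$, contrary to uniform convergence. Two cases with equal beliefs can be compared through a third, so all ratios are bounded. A further subsequence gives (1) with positive similarities.

For infinite $C$, call a binary relation on $C$ *suitable for* a finite set $A$ if its restriction to $A$ is a ranking that makes $p$ tiered on $A^*$. These conditions define closed subsets of $\{0,1\}^{C\times C}$ with the finite intersection property. By compactness, one relation is suitable for all $A$. If $p$ is not collinear on one of its tiers, then (1) holds on each finite subset of that tier that includes three cases with noncollinear beliefs. The axiom of BGSS therefore holds on the tier, and their theorem, stated in the Introduction, gives (1) on all of it. *Q.E.D.*

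PROOF OF THEOREM 2: Part (i) follows from Proposition 4. For (ii), take rule (2) with $\theta=\min\{\frac14,(m\varepsilon/2)^{1/3}\}$.

To verify the axiom, let $i$ be the smallest case in a concatenation. If $i+1$ is absent, or occurs in a part together with $i$, then some part induces the same belief as the whole. Otherwise one part induces $z_i$, and another induces either $z_{i+1}$ or $z'=(1-\theta)z_{i+1}+\theta z_{i+2}$. In the first case there is no error. In the second, put $\lambda=\theta/(1-\theta)$. Then

$$(1-\lambda)z_i+\lambda z'=(1-\theta)z_i+\theta z_{i+1}+\lambda\theta(z_{i+2}-z_i).$$

Since $\|z_{i+2}-z_i\|=\theta/m$, the error is at most $2\theta^3/m\le\varepsilon$.

Extend the coordinates to all beliefs by $x=2p_1$ and $y=2p_2$. Suppose that an exact rule $q$ matches both coordinates of $p$ to within $\eta<\theta/20$ on all databases of length at most three. Theorem 1 leaves three possibilities.

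*There are several tiers.* Some consecutive cases $i,i+1$ lie in different tiers, so $q(i,i+1)$ equals $q(i)$ or $q(i+1)$. But $x(p(i,i+1))$ differs from both $x(z_i)$ and $x(z_{i+1})$ by at least $\theta>2\eta$.

*The range of $q$ is collinear.* Let $j$ be the largest odd case. The determinant of $z_2-z_1$ and $z_j-z_1$ is $(j-1)\theta/m\ge\theta/2$. Replacing $p$ by $q$ changes it by less than $4\eta$, so it cannot vanish.

*The rule $q$ is given by (1).* Let $\lambda=s(2)/(s(1)+s(2))$ and $b=x(q(2))-x(q(1))$. Then $b\ge1-2\eta$ and $|\lambda b-\theta|\le2\eta$, so $\lambda\le\frac13$. Consequently

$$x(q(1,2,2))-x(q(1,2))=\lambda b\,\frac{1-\lambda}{1+\lambda}\ge\frac{\theta-2\eta}2>2\eta,$$

although $p(1,2,2)=p(1,2)$.

Each possibility is contradictory, so the distance in total variation is at least $\theta/40$. If $C$ is infinite, choose $m\ge\max\{3,1/\varepsilon\}$ of its cases and treat all others as copies of case $m$. *Q.E.D.*

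PROOF OF THEOREM 3: For (i), first let $C$ be finite, and make the initial reduction. By Continuity, every belief is within $O(\varepsilon)$ of $R_C$. Let $w_C$ be the width of $R_C$ defined before Step 1. Lemma 6 gives an exact rule within $O(w_C+\varepsilon)$ of $p$.

If $w_C\ge K_0\varepsilon$, Claim 1 applies, and all its weights are positive. Indeed, suppose that $s_c=0$. Letting $k\to\infty$ in $p(kc+F)$, for full $F$, would place $p(c)$ within $N$-distance $O(\varepsilon/w_C)$ of every point of $R_C$. This is impossible for large $K_0$, as $N(z_1-z_0)=1$.

Thus $p$ is within $O(\varepsilon/w_C)$ of a similarity-weighted average. This proves the second assertion of (i), because $w_C\ge w-O(\varepsilon)$ and the assertion is trivial when $w=O(\varepsilon)$. Taking the better of the two approximations gives $O(\sqrt\varepsilon)$. For infinite $C$, apply this to every finite subset and use compactness of $\Delta(\Omega)^{C^*}$. Exactness and the distance bound are both closed conditions.

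For (ii), treat all cases beyond the first three as copies of case 3. Let $u$ and $v$ be the relative frequencies of cases 2 and 3. Put $\theta=\sqrt\varepsilon/4$ and, in the coordinates used for (2), define

$$p(D)=\big(\tfrac12(u+\theta u^3),\ \theta v\big).$$

This rule satisfies Continuity. Suppose that the parts of a database have frequencies $(u_j,v_j)$ and relative lengths $\lambda_j$. Choose mixing coefficients

$$\mu_j\propto\frac{\lambda_j}{1+\theta(u_j^2+u_ju+u^2)}.$$

They reproduce the first coordinate exactly. Since $\mu_j\ge\lambda_j/(1+3\theta)$, the error in the second is at most $3\theta^2\le\varepsilon$.

Let $q$ be exact and at distance $\eta$ from $p$, and restrict it to the first three cases. If $c$ lies in a higher tier than $c'$, letting $k\to\infty$ in $c+kc'$ gives $2\eta\ge\|p(c)-p(c')\|\ge\theta/2$. If $q$ is collinear, the three beliefs $(0,0)$, $(\frac{1+\theta}2,0)$, and $(0,\theta)$ give $\theta=O(\eta)$.

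Otherwise $q$ has the form (1). Normalize its similarities so that $s(1)+s(2)=1$. On databases made of cases 1 and 2, the polynomial

$$\big(s(1)+(s(2)-s(1))u\big)(u+\theta u^3)$$

is then within $O(\eta)$ of an affine function, at every rational $u\in[0,1]$. Its coefficients $\theta s(1)$ and $\theta(s(2)-s(1))$ must be $O(\eta)$, so again $\theta=O(\eta)$. *Q.E.D.*

## REFERENCES

ARTSTEIN-AVIDAN, S., AND B. A. SLOMKA (2016): "The Fundamental Theorems of Affine and Projective Geometry Revisited," arXiv:1604.01762.

BILLOT, A., I. GILBOA, D. SAMET, AND D. SCHMEIDLER (2005): "Probabilities as Similarity-Weighted Frequencies," *Econometrica*, 73, 1125–1136.

CHAMBERS, C. P., AND F. ECHENIQUE (2025): "Decision Theory and the 'Almost Implies Near' Phenomenon," preprint.

HAMZE BAJGIRAN, H., AND H. OWHADI (2021): "Aggregation of Models, Choices, Beliefs, and Preferences," arXiv:2111.11630.

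HYERS, D. H. (1941): "On the Stability of the Linear Functional Equation," *Proceedings of the National Academy of Sciences*, 27, 222–224.

HYERS, D. H., AND S. M. ULAM (1952): "Approximately Convex Functions," *Proceedings of the American Mathematical Society*, 3, 821–828.

KAKUTANI, S. (1937): "Ein Beweis des Satzes von M. Eidelheit über konvexe Mengen," *Proceedings of the Imperial Academy, Tokyo*, 13, 93–94.

KUBIŚ, W., J. MORAWIEC, AND T. ZÜRCHER (2022): "Monotone Mappings and Lines," preprint.

LUCE, R. D. (1956): "Semiorders and a Theory of Utility Discrimination," *Econometrica*, 24, 178–191.
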